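\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Ao}{\mathbf{A}}
\newcommand{\Wo}{\mathcal{W}}
\newcommand{\net}{\boldsymbol{\Phi}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\tik}{\mathcal{T}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
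\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Rd}{Read}
\DeclareMathOperator{\Wr}{Write}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\allowdisplaybreaks

\title{Sharp rates for discrete NETT regularization with U-Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Tikhonov regularization (NETT) penalizes the residual of a neural network, typically a U-Net. Its discretization theory assumes that the network approximates a limiting regularizer at a given rate and leaves open which networks do so. We determine the attainable accuracy in terms of the architecture. We consider bounded images whose total variation in each dyadic cube is at most a multiple of its surface area, and U-Nets with nondecreasing channel numbers, bounded spatial reach per level and unrestricted pointwise depth. For $n\times n$ pixels and $c_\ell$ channels on the level with $n_\ell\times n_\ell$ cells, the worst-case error of approximating Lipschitz regularizers has exact order $m^{-1/2}$, where $m=\min\{n,\min_\ell c_\ell n_\ell\}$. The same order holds for post-processing of exact data in masked photoacoustic tomography, over classes that are Lipschitz determined by their visible part. For NETT at noise level $\delta$, the exact order in this problem is $\delta+m_*^{-1/2}$, where $m_*=\min\{n,\min_\ell c_\ell n_\ell^2\}$. Here we assume polynomially bounded Lipschitz constants and parameters, minimization to polynomial accuracy, and that $m_*$ exceeds a fixed power of $n$. Thus NETT can square the error of post-processing with the same architecture, but can gain no more. Among geometric channel profiles, doubling is the slowest growth that attains pixel accuracy in two dimensions, while three dimensions require a factor of four. The results concern the existence of networks, not their training.
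\end{abstract}

\section{Introduction}

We study how large a neural network has to be in order to regularize the inverse problem
\begin{equation}\label{eq:ip}
\text{recover $x^+$ from $y^\delta$, where}\quad \norm{y^\delta-\Ao x^+}\le\delta\,.
\end{equation}
The unknown is an image in $\X=L^2(\Omega)$ with $\Omega=(0,1)^d$ and $d\ge2$, and $\Ao\colon\X\to\Y$ is a bounded linear map into a Hilbert space. If $\Ao$ has a large kernel, the missing part of the image must be inferred from the visible part, possibly over a long distance. A network can do this only if enough information passes through its layers.

\subsection*{NETT and its discretization}

NETT was introduced by Li, Schwab, Antholzer and Haltmeier \cite{LSAH}. On a grid with $n^d$ pixels, one minimizes
\begin{equation}\label{eq:nett}
\tik(x)=\norm{\Ao_nx-y^\delta}^2+\alpha\reg_n(x)\,,\qquad
\reg_n(x)=\norm{x-\net(x)}^2+\beta\TV(x)\,,
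\end{equation}
where $\Ao_n$ approximates $\Ao$ and $\net$ is a network. Antholzer and Haltmeier \cite{AH} analyzed such discrete functionals, extending the theory for fixed convex regularizers in \cite{PRS}. Their convergence rates hold under the hypothesis that $\reg_n$ approximates a limiting regularizer $\reg$ sufficiently fast. Their experiments use a U-Net \cite{RFB} for photoacoustic tomography (PAT) with a masked stripe, and compare NETT with post-processing \cite{AHS}, where the network is applied once to $\Ao^+y^\delta$.

The approximation hypothesis is not verified in \cite{AH} for any architecture. This raises two questions. Which U-Nets satisfy it, and at what rate? And does the approximation power of the network limit NETT in the same way as it limits post-processing?

\subsection*{Sharp rates}

Suppose that level $\ell$ of the U-Net has $n_\ell=2^{-\ell}n$ cells per side and $c_\ell$ channels, with $c_\ell$ nondecreasing. Both questions are answered by the effective resolutions
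\begin{equation}\label{eq:m}
m\coloneqq\min\Bigl\{n,\ \min_\ell\,(c_\ell\, n_\ell^{d-1})^{\frac1{d-1}}\Bigr\}\,,\qquad
m_*\coloneqq\min\Bigl\{n,\ \min_\ell\,(c_\ell\, n_\ell^{d})^{\frac1{d-1}}\Bigr\}\,.
\end{equation}
The first counts the features along a hyperplane, and the second counts all features of a level. For images in the class \eqref{eq:class} and networks as in Assumptions~\ref{ass:net}, whose pointwise depth is unrestricted, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item Every Lipschitz regularizer, and every Lipschitz map of the class into itself, is approximated by a ReLU U-Net with error $O(m^{-1/2})$. This is optimal even if the blocks of the U-Net are arbitrary continuous maps (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Under a variational inequality, it yields the convergence rate of \cite{AH} with an explicit network error (Theorem~\ref{thm:bregman}).
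\item For masked PAT and classes that are Lipschitz determined by their visible part, the minimax error of post-processing exact data has order $m^{-1/2}$ (Theorem~\ref{thm:post}).
\item For the same problem, the minimax error of NETT has order $\delta+m_*^{-1/2}$ (Theorem~\ref{thm:nett}). This statement concerns polynomially stable networks, polynomially bounded parameters and minimization to polynomial accuracy. Its lower bound assumes $m_*\ge n^\theta$ for a fixed $\theta>0$.
\end{enumerate}
For $d=2$ one has $m\le m_*\le m^2$, and both extremes occur up to constants. For $c_\ell\asymp g^\ell$ the two resolutions are comparable, and pixel accuracy $n^{-1/2}$ is reached exactly when $g\ge2^{d-1}$. In two dimensions this is the channel doubling of \cite{RFB}. In three dimensions, doubling as in \cite{Cicek} gives only $n^{-1/4}$.

\subsection*{Related work}

Channel doubling is commonly motivated by a constant cost per layer \cite{He}. Exponential channel growth appears as a condition for perfect reconstruction by convolutional framelets in \cite{YHC}. High-resolution limits and operator versions of U-Nets are studied in \cite{Williams,Auras}, and Haar encoders are used in \cite{Williams}. Upper bounds on channel numbers for maps with finitely many input parameters are given in \cite{Franco}, and a training-free choice of bottleneck widths is proposed in \cite{Guo}. Minimal cuts and area laws have been related to convolutional networks through tensor networks \cite{Levine,Zhang}. We are not aware of earlier matching upper and lower error bounds for U-Nets in terms of the channel profile, or for discrete NETT in terms of the network.

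Our constructions use the Haar estimate of Cohen, DeVore, Petrushev and Xu \cite{CDPX}, merging networks \cite{Batcher}, narrow ReLU networks \cite{HS}, the boxing inequality \cite{Gustin}, and the idea of locally checkable labels \cite{KKP}. The lower bounds combine the Borsuk--Ulam method for nonlinear widths \cite{DHM,HR} with cut arguments as in communication complexity \cite{Abelson}, and with counting.

\subsection*{Outline}

Section~\ref{sec:analysis} contains the approximation results and the convergence rates for general operators. Section~\ref{sec:pat} determines the minimax errors for masked PAT. Section~\ref{sec:conclusion} summarizes the results and their limitations.

\section{Convergence analysis}\label{sec:analysis}

\subsection{Images and networks}

Let $\D=\{x\in\X\mid\abs{x}\le1\}$, and let $\bar x$ denote the mean of $x$. For an open cube $Q$ of side $s_Q$, write $\TV(x;Q)=\sum_{r=1}^d\abs{\partial_rx}(Q)$ and $\TV(x)=\TV(x;\Omega)$. For fixed $K>0$ we consider
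\begin{equation}\label{eq:class}
\E=\E_K\coloneqq\bigl\{x\in\D\mid \TV(x;Q)\le Ks_Q^{d-1}\text{ for all open dyadic cubes }Q\subseteq\Omega\bigr\}\,.
\end{equation}
This set is closed and convex, and $\Pi$ denotes the metric projection onto it. Every image in $\D$ that is Lipschitz on each piece of a finite partition into Lipschitz domains belongs to some $\E_K$. Theorem~\ref{thm:bregman} shows that for $d=2$ membership also follows from the usual smoothness condition for convergence rates.

Let $n=2^L$ with $L\ge1$. The \emph{cells of level} $\ell\in\{0,\dots,L\}$ are the dyadic cubes of side $1/n_\ell$, and the cells of level $0$ are the pixels. We write $\X_n$ for the space of pixel images, $P_n$ for the orthogonal projection onto it, and $\D_n=\D\cap\X_n$. Images carry the $L^2$-norm. Spatial distances and feature vectors are measured in the maximum norm.

\begin{assumption}[U-Net]\label{ass:net}
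Fix $\kappa\ge1$ and integers $3^d+4\le c_0\le\dots\le c_L$. A \emph{U-Net} is a map $\net\colon\X_n\to\X_n$ of the following form.
\begin{enumerate}[label=(U\arabic*)]
\item Feature maps $e_\ell$ and $f_\ell$ assign at most $c_\ell$ numbers to each cell of level $\ell$. The maps $e_0=x$ and $f_0=\net(x)$ are scalar.
\item For $\ell\ge1$, $e_\ell(Q)$ is a continuous function of the values of $e_{\ell-1}$ on the cells within distance $\kappa/n_\ell$ of $Q$.
\item The bottleneck output $f_L$ is a continuous function of $e_L$.
\item For $\ell<L$, $f_\ell(Q)$ is a continuous function of the values of $f_{\ell+1}$ and $e_\ell$ on the cells within distance $\kappa/n_\ell$ of $Q$.
\end{enumerate}
\end{assumption}

This includes skip connections, a residual connection and arbitrary continuous activations. It excludes global attention and global normalization. The lower bounds require no weight sharing.

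The upper bounds are attained by \emph{ReLU U-Nets}. In these, every map is composed of convolutions with biases and of ReLUs acting on some of the channels, and \emph{every} intermediate layer on level $\ell$ has at most $c_\ell$ channels. The convolutions have kernel size $1$, kernel size $3$ with zero padding, or kernel size and stride $2$, possibly transposed. On bounded inputs, letting a channel bypass the ReLU amounts to adding and subtracting a bias.

A U-Net is \emph{$p$-stable} if the $2L+1$ maps between feature maps in (U2)--(U4) have Lipschitz bounds $\ge1$ whose product is at most $n^p$, and each sends $0$ to a point of norm at most $n^p$. For such a network, $O(\log n)$ digits per feature suffice for polynomial accuracy.

We fix a number $\Lambda\ge2$ and two dyadic cubes $U,V\subset\Omega$ of equal side $s$ at positive distance. The translation $\tau$ takes functions on $U$ to functions on $V$. The letter $C$ denotes constants that depend only on $d,K,\kappa,\Lambda,U,V$ and on further data where stated. They never depend on $n$, $\delta$ or $(c_\ell)$.

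\subsection{Transport of Haar coefficients}

We first show that the significant Haar coefficients of an image can be carried to the bottleneck and back. Their positions depend on the image, whereas the network must be continuous.

Let $N\ge2$ be a power of two. A dyadic cube of side $2^j/N$ has \emph{height} $j$. Each cube of height $j\ge1$ carries $2^d-1$ Haar functions $h_i$, normalized to have values $\pm1$ on it. We denote this cube by $Q_i$ and its side by $s_i$, and put $\ind(Q)=\{i\mid Q_i\subseteq Q\}$. For $Q_i$ of height $j$ define
\begin{gather*}
\gamma_i=s_i^{-d}\int xh_i\,,\qquad
t_i=\begin{cases}2^{-j}&d=2\,,\\ 2^{-j(d-3/2)}&d\ge3\,,\end{cases}\\
w_i=\min\{1,(\abs{\gamma_i}/t_i-1)_+\}\,,\qquad
v_i=\sign(\gamma_i)(\abs{\gamma_i}-2t_i)_+\,,\qquad
Tx=\bar x+\sum_{i\in\ind(\Omega)}v_ih_i\,.
\end{gather*}
Then $v_i\ne0$ implies $w_i=1$, and $\abs{v_i}\le1$ for $x\in\D$. Moreover, $T(x+a)=Tx+a$ for constants $a$.

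\begin{lemma}[Local sparsity]\label{lem:sparse}
There is an integer $k_0=k_0(d,K)\ge1$ such that for all $x\in\E$ and all $Q$ of height $j$,
\[
\#\{i\in\ind(Q)\mid w_i>0\}\le k_j\coloneqq k_02^{j(d-1)}\,.
\]
Moreover, $\norm{x-P_Nx}\le\norm{x-Tx}\le CN^{-1/2}$.
\end{lemma}

\begin{proof}
The Poincar\'e inequality gives $\norm{x-P_Nx}^2\le2\norm{x-P_Nx}_{L^1}\le C/N$. It remains to prove the counting bound and to estimate $\norm{P_Nx-Tx}^2=\sum_is_i^d\min\{\abs{\gamma_i},2t_i\}^2$.

Let $d=2$. By \cite[Theorem 8.1]{CDPX}, the $k$-th largest $L^2$-normalized Haar coefficient of a function on the unit square is at most $C/k$ times its total variation. After rescaling, this reads
\[
\#\{i\in\ind(Q)\mid s_i\abs{\gamma_i}>\lambda\}\le C\TV(x;Q)/\lambda\qquad(\lambda>0)\,.
\]
Since $s_it_i=1/N$, the choice $\lambda=1/N$ gives the counting bound. Also,
\[
\norm{P_Nx-Tx}^2=\int_0^{2/N}2\lambda\,\#\{i\mid s_i\abs{\gamma_i}>\lambda\}\,d\lambda\le C/N\,.
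\]

Let $d\ge3$. The Poincar\'e inequality gives $\abs{\gamma_i}\le Cs_i^{1-d}\TV(x;Q_i)$. Hence at most $CN^{d-1}2^{-j'/2}\TV(x;Q)$ indices of height $j'$ in $\ind(Q)$ satisfy $\abs{\gamma_i}>t_i$. The indices of height $j'$ contribute at most $\sum 2s_i^dt_i\abs{\gamma_i}\le CN^{-1}2^{j'(5/2-d)}$ to the squared error. Both bounds are summable over $j'$.
\end{proof}

We give each Haar index an address on the line. Put $B=2^{d+1}$. For a cube $Q$ of positive height, split $[0,1]$ into the parts $[r/B,(r+1)/B]$, $0\le r<B$. The parts with $1\le r<2^d$ are the \emph{slots} of the Haar functions carried by $Q$. The parts with $r\ge2^d$ are assigned to the children of $Q$, and the slots of child number $r$ are mapped into its part by $y\mapsto(r+y)/B$. Thus every $i\in\ind(Q)$ has a slot $J_i^Q\subseteq[1/B,1]$ of length at least $N^{-d-1}$, and different slots have disjoint interiors. We abbreviate $J_i=J_i^\Omega$.

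\begin{lemma}[Contracting path]\label{lem:enc}
There are a ReLU contracting path $\Enc$ on $\X_N$, with at most $Ck_j$ channels and $Cj$ layers at height $j$, and an $N^C$-Lipschitz map $\Rd$ with values in $\X_N$, such that $\Rd\circ\Enc$ preserves the mean and
\[
\Rd(\Enc(P_Nx))=Tx\qquad\text{for }x\in\E\,.
\]
The maps between consecutive heights fix $0$ and have Lipschitz bounds $\ge1$ with product at most $N^C$.
\end{lemma}

\begin{proof}
We represent each coefficient by a pair of points $\xi_i^Q,\tilde\xi_i^Q\in[0,1]$. For $Q=Q_i$, let $\xi_i^Q$ be $w_i$ times the midpoint of $J_i^Q$, and put $\tilde\xi_i^Q=\xi_i^Q+v_i/(2B)$. When passing from child number $r$ to its parent, apply to both points the increasing function
\[
\phi_r(y)=\min\{(r+1/B)\,y,\ (r+y)/B\}\,.
\]
It fixes $0$ and equals $(r+y)/B$ for $y\ge1/B$. By induction, for all $i\in\ind(Q)$:
\begin{enumerate}[label=(\alph*)]
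\item if $w_i=0$, both points are $0$;
\item if $v_i=0$, the two points coincide;
\item if $v_i\ne0$, both points lie in $J_i^Q$ and $\tilde\xi_i^Q-\xi_i^Q=v_i\abs{J_i^Q}/2$.
\end{enumerate}

A cell $Q$ of height $j$ stores the mean of $x$ over $Q$ and two sorted lists of length $k_j$. The first consists of the nonzero $\xi_i^Q$ and the second of the nonzero $\tilde\xi_i^Q$, each padded with zeros. At height $0$ the lists are zero and need not be stored.

To compute these data, a strided convolution concatenates the data of the children. Their means determine the new mean and the new $\gamma_i$ linearly, and the new pairs require a bounded number of ReLUs. Apply $\phi_r$ to the lists of child $r$, merge them with the new points, and keep the $k_j$ largest entries of each list. By (a) and Lemma~\ref{lem:sparse}, only zeros are discarded if $x\in\E$. Two sorted lists of length $k$ can be merged by $O(\log 2k)$ rounds of disjoint comparators \cite{Batcher}. A comparator $(a,b)\mapsto(\max\{a,b\},\min\{a,b\})$ needs one ReLU. This gives the stated width and depth.

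Let $\chi_i$ be the nearest point projection of $\R$ onto $J_i$, and let $(a_\nu)$, $(\tilde a_\nu)$ be the two lists of $\Omega$. Since the lists have equal length, neither their order nor the padding affects the first equality in
\[
\sum_\nu\bigl(\chi_i(\tilde a_\nu)-\chi_i(a_\nu)\bigr)
=\sum_{i'}\bigl(\chi_i(\tilde\xi_{i'}^\Omega)-\chi_i(\xi_{i'}^\Omega)\bigr)=v_i\abs{J_i}/2\,.
\]
The second equality follows from (b) and (c), because $\chi_i$ is constant on every other slot. This formula and the stored mean define $\Rd$ on arbitrary feature vectors, and $\Rd$ is $N^C$-Lipschitz.

Finally, store the means at positive heights multiplied by $N^d$. Comparators are nonexpansive and $1/t_i\le N^d$. Therefore the first map is $CN^d$-Lipschitz and all others are $C$-Lipschitz.
\end{proof}

\begin{lemma}[Expanding path]\label{lem:dec}
There are a ReLU expanding path $\Dec$ without skip connections, with at most $Ck_j$ channels and $C$ layers at height $j$, and an $N^C$-Lipschitz map $\Wr$ on $\E+\R$, such that
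\[
\Dec(\Wr(x))=Tx\qquad\text{for }x\in\E+\R\,.
\]
The maps between consecutive heights have the properties stated in Lemma~\ref{lem:enc}.
\end{lemma}

\begin{proof}
Number the indices $i=1,2,\dots$ in the order of their slots $J_i$, and put $\omega_i=3\sum_{i'\le i}w_{i'}$. Let $\chi$ be the nondecreasing function on $(0,\infty)$ that equals the midpoint of $J_i$ on $(\omega_{i-1},\omega_i]$ and equals $1$ beyond the last $\omega_i$. For $1\le\nu\le4k_{\log_2N}$ define
\[
\xi_\nu=\int_{\nu-1}^\nu\chi\,,\qquad
\tilde\xi_\nu=\xi_\nu+\sum_i\vartheta_{i\nu}v_i\abs{J_i}/6\,,\qquad
\vartheta_{i\nu}=(1-\abs{\nu-2-\omega_{i-1}})_+\,.
\]
These numbers are $N^C$-Lipschitz functions of $x$. If $v_i\ne0$, then $\omega_i=\omega_{i-1}+3$ and $\sum_\nu\vartheta_{i\nu}=1$. If also $\vartheta_{i\nu}\ne0$, then $[\nu-1,\nu]\subset(\omega_{i-1},\omega_i)$. In that case $\xi_\nu$ is the midpoint of $J_i$, no other index contributes to $\tilde\xi_\nu$, and $\tilde\xi_\nu$ lies in the middle third of $J_i$. For all remaining $\nu$ we have $\tilde\xi_\nu=\xi_\nu$.

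Let $Q$ have height $j\ge1$, and let $J_Q\subseteq[0,1]$ be the interval assigned to $Q$ in the address space of $\Omega$. Write $y\mapsto y^Q$ for the increasing affine map taking $J_Q$ onto $[0,1]$. The indices in $\ind(Q)$ are consecutive. By Lemma~\ref{lem:sparse}, their intervals $(\omega_{i-1},\omega_i]$ form an interval $(\omega',\omega'']$ of length at most $3k_j$. Since $\chi$ is monotone, $\xi_\nu^Q$ or $\tilde\xi_\nu^Q$ can lie in $(0,1)$ only if $\omega'<\nu<\omega''+1$. Hence
\begin{equation}\label{eq:consecutive}
\text{the $\nu$ with $\xi_\nu^Q\in(0,1)$ or $\tilde\xi_\nu^Q\in(0,1)$ are distinct modulo $4k_j$.}
\end{equation}

Let $\Gamma\colon\R\to\R^2$ vanish outside $(0,1)$ and interpolate linearly the values $0$, $(1,-1)$, $(1,1)$, $0$ at $0$, $1/3$, $2/3$, $1$. It runs once around a triangle, and its second component at $1/2+a/6$ equals $a$ for $\abs a\le1$. For $1\le r<B$, the rule
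\[
\Psi_r(\Gamma(y))=\Gamma(By-r)\qquad(y\in\R)
\]
defines a continuous piecewise affine map on the boundary of this triangle, with $\Psi_r(0)=0$. Extend it to a continuous piecewise affine map on $\R^2$. This is a ReLU network whose size depends only on $d$.

The cell $Q$ stores the mean of $Tx$ over $Q$ and, for every residue $\rho$ modulo $4k_j$, the registers
\[
a_\rho=\sum_{\nu\equiv\rho}\Gamma(\xi_\nu^Q)\,,\qquad \tilde a_\rho=\sum_{\nu\equiv\rho}\Gamma(\tilde\xi_\nu^Q)\,.
\]
For $Q=\Omega$ this defines $\Wr(x)$. By \eqref{eq:consecutive}, each sum has at most one nonzero term. Consequently $\Psi_r(a_\rho)=\sum_{\nu\equiv\rho}\Gamma(B\xi_\nu^Q-r)$, and likewise for $\tilde a_\rho$.

If $r$ is the number of a child, adding these vectors over the $2^{d-1}$ residues that agree modulo $4k_{j-1}$ gives the registers of that child. If $r$ is the slot number of a Haar function $h_i$ carried by $Q$, the second component of $\sum_\rho(\Psi_r(\tilde a_\rho)-\Psi_r(a_\rho))$ equals $\sum_\nu\vartheta_{i\nu}v_i=v_i$. The means of $Tx$ over the children are linear in these coefficients and in the mean over $Q$. So one step of $\Dec$ consists of the pointwise maps $\Psi_r$ and a transposed convolution. At height $0$ only the mean is kept.

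If the means at positive heights are stored divided by $N^d$, the last map is $CN^d$-Lipschitz and all others are $C$-Lipschitz.
\end{proof}

For the bottleneck we use the construction of \cite{HS}.

\begin{lemma}[Narrow networks]\label{lem:narrow}
Let $Z\subset\R^k$ be finite and $\lambda\ge0$. Any $k'$ functions of the form $\xi\mapsto\min_{z\in Z}(g_z+\lambda\norm{\xi-z}_\infty)$ are computed by a ReLU network of width $k+k'+2$. In particular, every $\lambda$-Lipschitz map $g\colon\R^k\to\R^{k'}$ is, on compact sets, a uniform limit of $\lambda$-Lipschitz networks of this width.
\end{lemma}

\begin{proof}
Each function is a minimum of maxima of affine functions. Keep the input, one running minimum per output and one running maximum, and update them using one further channel and $\max\{a,b\}=a+(b-a)_+$. If $Z$ is an $\eps$-net of a compact set and the $g_z$ are the components of $g(z)$, the error on that set is at most $2\lambda\eps$.
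\end{proof}

\subsection{Approximation of regularizers and operators}

\begin{theorem}[Approximation]\label{thm:upper}
For every channel profile as in Assumptions~\ref{ass:net}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $\Lambda$-Lipschitz $G\colon\E\to\E$ there is a $C$-stable ReLU U-Net with
\[
\norm{\net(P_nx)-G(x)}\le Cm^{-1/2}\qquad\text{for }x\in\E\,.
\]
\item For every $\Lambda$-Lipschitz $F\colon\D\to[0,\Lambda]$ there is a $C$-stable ReLU U-Net such that $F_n(x)\coloneqq\norm{x-\net(x)}^2$ satisfies
\begin{align}
\abs{F_n(P_nx)-F(x)}&\le Cm^{-1/2}&&\text{for }x\in\E\,,\label{eq:two}\\
F(x)-F_n(x)&\le Cm^{-1/2}&&\text{for }x\in\D_n\,.\label{eq:one}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C_0\ge2$ be a large constant. If $m<2C_0$, the identity network suffices. Otherwise let $N$ be the largest power of two with $N\le m/C_0$, and put $\eps=N^{-1/2}$. Height $j$ corresponds to the level with $n_\ell=2^{-j}N$, where
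\[
c_\ell\ge(m/n_\ell)^{d-1}\ge C_0^{d-1}2^{j(d-1)}\,.
\]
For large $C_0$ this leaves room for the networks of Lemmas~\ref{lem:enc}--\ref{lem:narrow}. On the finer levels we use average pooling and constant upsampling, with one channel.

Put $S=\Rd\circ\Enc\circ P_N$. This map preserves the mean, and $SP_nx=Tx$ for $x\in\E$. Let $H\colon\X\to\E+\R$ be $C$-Lipschitz with $\norm{H(0)}\le C$. In the bottleneck, approximate $\Wr\circ H\circ\Rd$ on the compact set $\Enc(\D_N)$, which contains $0$, by Lemma~\ref{lem:narrow}. We obtain a $C$-stable ReLU U-Net $\net_H$ with
\begin{equation}\label{eq:realize}
\norm{\net_H(x)-TH(Sx)}\le\eps^2\qquad\text{for }x\in\D_n\,.
\end{equation}

(a) Take $H=G\circ\Pi$. For $x\in\E$ we have $\norm{\Pi Tx-x}\le C\eps$ by Lemma~\ref{lem:sparse}. A second application of that lemma gives $\norm{TG(\Pi Tx)-G(x)}\le C\eps$.

(b) For $z\in\X$ let $a(z)$ be the mean of $z-\Pi z$, and take
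\[
H(z)=\Pi z+a(z)-\sqrt{a(z)^2+\eps F(\Pi z)+\eps^2}\,.
\]
This map is $C$-Lipschitz. Let $x\in\D_n$ and $u=\Pi Sx\in\E$. Since $S$ and $T$ preserve the mean, $a(Sx)$ is the mean of $x-Tu$. By orthogonality,
\[
\norm{x-TH(Sx)}^2=\norm{x-Tu}^2+\eps F(u)+\eps^2\le C\,.
\]
Use the skip connection on level $0$ to define $\net(x)=x-\eps^{-1/2}(x-\net_H(x))$. Then \eqref{eq:realize} gives
\begin{equation}\label{eq:Fn}
\abs*{F_n(x)-\eps^{-1}\norm{x-Tu}^2-F(u)}\le C\eps\,.
\end{equation}
With $r=\norm{x-Tu}$ we have $F(u)\ge F(x)-\Lambda r-C\eps$ and $r^2/\eps-\Lambda r\ge-\Lambda^2\eps/4$. This proves \eqref{eq:one}. If $x=P_nx'$ with $x'\in\E$, then $u=\Pi Tx'$, so $\norm{u-x'}\le C\eps$ and $r\le C\eps$. Now \eqref{eq:Fn} gives \eqref{eq:two}.
\end{proof}

The contracting and expanding paths in this proof have total depth $O(\log^2n)$ and do not depend on $F$ or $G$. Only the bottleneck is adapted to the target.

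For the lower bounds, divide $U$ into $q^d$ equal tiles. They form $q^{d-1}$ columns parallel to the last axis. A \emph{$q$-pattern} is a function supported in $U$ that is constant on each tile, nonzero on at most one tile per column, and bounded by
\[
\eta\coloneqq\min\{1,\ K/(4d\,3^{d-1})\}\,.
\]
Let $h=s/q$. A cube $Q$ meets at most $(s_Q/h+2)^{d-1}$ closed columns, and each contributes at most $2d\eta\min\{h,s_Q\}^{d-1}$ to the variation in $Q$. So a pattern has variation at most $Ks_Q^{d-1}/2$ in $Q$, and
\begin{equation}\label{eq:pattern}
u+\tau u'\in\E\qquad\text{for every $q$-pattern $u$ and every $q'$-pattern $u'$.}
\end{equation}

\begin{lemma}[Indistinguishable patterns]\label{lem:borsuk}
Let $n\ge C$. For every U-Net there are a pattern $u$ with $\norm u\ge m^{-1/2}/C$ and a set $\Omega'$ with $U\subseteq\Omega'\subseteq\Omega\setminus V$ with the following property. For $\sigma,\sigma'\in\{-1,0,1\}$ and $x=P_n(\sigma u+\sigma'\tau u)$, changing the sign of $\sigma'$ changes neither $x$ nor $\net(x)$ on $\Omega'$. Changing the sign of $\sigma$ changes neither of them on $\Omega\setminus\Omega'$.
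\end{lemma}

\begin{proof}
Summing a geometric series in (U2) and (U4) gives a constant $R=R(\kappa)$ with two properties, valid for every $\ell$. First, $e_\ell(Q)$ depends only on the input within distance $R/n_\ell$ of $Q$. Second, the output at a pixel depends only on the whole of $e_\ell$ and on the input within distance $R/n_\ell$ of that pixel.

Fix a power of two $n'\ge1/s$ with $(2R+1)/n'<\dist(U,V)$, and let $n\ge n'$. Put $c_0'=1$ and $c_\ell'=c_\ell$ for $\ell\ge1$. Then $e_\ell$ has at most $c'_\ell$ channels, and $m^{d-1}=\min_\ell c_\ell'n_\ell^{d-1}$. Since $c_\ell'$ is nondecreasing, there is a level with $n_\ell\ge n'$ and $c_\ell'n_\ell^{d-1}\le Cm^{d-1}$. Fix this level.

Let $q\ge n_\ell$ and $P=q^{d-1}$. For $a\in[-1,1]^P$, let $u_a$ be the $q$-pattern with values $\eta a_1,\dots,\eta a_P$ on the bottom tiles of the columns. At most $Cn_\ell^{d-1}$ cells of level $\ell$ are influenced by these tiles or by their translates, with $C$ independent of $q$. Therefore the odd continuous map
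\[
a\mapsto\bigl(e_\ell[P_nu_a]-e_\ell[-P_nu_a],\ e_\ell[P_n\tau u_a]-e_\ell[-P_n\tau u_a]\bigr)\,,
\]
where brackets indicate the input, has at most $k=\lceil Cc_\ell'n_\ell^{d-1}\rceil$ components that do not vanish identically. Choose the smallest $q\ge n_\ell$ with $P\ge2k$. Then $q\le Cm$.

As in \cite{HR}, associate with a unit vector $b\in\R^{k+1}$ the step function on $[0,P]$ with values $\sign b_i$ on consecutive intervals of lengths $Pb_i^2$. Let $a_j(b)$ be its integral over $[j-1,j]$. The map $b\mapsto a(b)$ is odd and continuous, and all but at most $k$ entries of $a(b)$ equal $\pm1$. By the Borsuk--Ulam theorem, the displayed map vanishes at some $a(b)$. The pattern $u=u_{a(b)}$ satisfies
\[
\norm u^2\ge\eta^2(P/2)(s/q)^d\ge1/(Cm)\,.
\]
No cell of level $\ell$ is influenced by both $U$ and $V$. Hence $e_\ell[x]$ is invariant under each of the two sign changes. The claim follows from the second property of $R$, with $\Omega'$ the union of the pixels within distance $R/n_\ell$ of $U$.
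\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
Consider the $1$-Lipschitz map $G(x)=\Pi\tau(\one_Ux)$ and the convex $\sqrt2$-Lipschitz regularizer $F(x)=\norm{\one_Vx-\tau(\one_Ux)}$. For $n\ge C$, every U-Net satisfies
\[
\sup_{x\in\E}\norm{\net(P_nx)-G(x)}\ge\frac{m^{-1/2}}C\,,\qquad
\sup_{x\in\E}\abs{F_n(P_nx)-F(x)}\ge\frac{m^{-1/2}}C\,,
\]
where $F_n(x)=\norm{x-\net(x)}^2$.
\end{theorem}

\begin{proof}
Take $u$ from Lemma~\ref{lem:borsuk}. All images used below lie in $\E$ by \eqref{eq:pattern}. The outputs $\net(\pm P_nu)$ agree on $V$, whereas $G(\pm u)=\pm\tau u$. So one of the two errors is at least $\norm u$.

Splitting the integral in $F_n$ into $\Omega'$ and its complement gives
\[
\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'F_n\bigl(P_n(\sigma u+\sigma'\tau u)\bigr)=0\,,
\quad\text{whereas}\quad
\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'F(\sigma u+\sigma'\tau u)=-4\norm u\,.
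\]
So one of these four errors is at least $\norm u$.
\end{proof}

\subsection{Convergence rates}

In this subsection, $\Ao_n\colon\D_n\to\Y$ is continuous and $\norm{\Ao_nx-\Ao x}\le a_n$ on $\D_n$. Constants may also depend on $\norm\Ao$. We minimize \eqref{eq:nett} over the compact set $\D_n$, so minimizers exist.

The first result uses a global form of the variational inequality of \cite{AH}. The error measure $\mathcal B$ can be, for example, a multiple of the absolute Bregman distance to $x^+$ used there. Since the noise level in \cite{AH} bounds the squared norm in this setting, their rate $O(\sqrt\delta)$ corresponds to $O(\delta)$ here.

\begin{theorem}[Rates under a variational inequality]\label{thm:bregman}
Let $\reg=F+\beta\TV$ with $\beta>0$, and let $F$ and $\net$ be as in Theorem~\ref{thm:upper}(b). Suppose that $x^+\in\D$, $\reg(x^+)<\infty$, and that for some $\mu>0$ and some function $\mathcal B\ge0$,
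\begin{equation}\label{eq:vi}
\mathcal B(x)\le\reg(x)-\reg(x^+)+\mu\norm{\Ao x-\Ao x^+}\qquad\text{for all }x\in\D\,.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If $d=2$ and $K\ge4+(\Lambda+\mu\norm\Ao)/\beta$, then $x^+\in\E_K$.
\item If $x^+\in\E_K$ and $\alpha=\delta+a_n+m^{-1/2}$, then every minimizer $\hat x$ of \eqref{eq:nett} satisfies $\mathcal B(\hat x)\le C(\delta+a_n+m^{-1/2})$, where $C$ also depends on $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For a dyadic square $Q$ put $x=(1-\one_Q)x^+$. Then $\norm{x-x^+}\le s_Q$ and $\TV(x)\le\TV(x^+)-\TV(x^+;Q)+4s_Q$. Inserting $x$ in \eqref{eq:vi} gives $\beta\TV(x^+;Q)\le(4\beta+\Lambda+\mu\norm\Ao)s_Q$.

(b) Pixel averaging does not increase the anisotropic total variation. Put $r=\norm{\Ao_n\hat x-y^\delta}$. From $\tik(\hat x)\le\tik(P_nx^+)$, \eqref{eq:two} and \eqref{eq:one} we obtain
\[
r^2+\alpha\reg(\hat x)\le\alpha\reg(x^+)+C\alpha^2\,.
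\]
By \eqref{eq:vi}, $\mathcal B(\hat x)\le C\alpha-r^2/\alpha+\mu(r+\alpha)\le C\alpha$.
\end{proof}

By Theorem~\ref{thm:lower}, uniform approximation of general Lipschitz regularizers cannot give more. NETT itself can do better, because its regularizer only has to be small at \emph{some} image near $x^+$. That image can carry auxiliary information in its trailing digits, and so spread the description of its edges over the whole domain. We identify the pixels with the vertices of the grid graph $\{1,\dots,n\}^d$.

\begin{lemma}[Routing]\label{lem:route}
Let $\Sigma$ and $\Sigma_0$ be sets of pixels with $\#\Sigma\le\#\Sigma_0$. Suppose that each has at most $b\,(ns_Q)^{d-1}$ elements in every cell $Q$. Then the elements of $\Sigma$ can be joined by grid paths to distinct elements of $\Sigma_0$ such that every directed edge is used at most $b'=b'(b,d)$ times.
\end{lemma}

\begin{proof}
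Let $E$ be a set of at most half of the pixels, and let $\partial E$ be the set of grid edges leaving it. For each pixel in $E$, take its smallest dyadic ancestor in which $E$ has density at most $1/2$. The density there exceeds $2^{-d-1}$. The maximal cubes among these ancestors are disjoint and cover $E$. By the Poincar\'e inequality for $\one_E$, each such cube $Q$ contains at least $(ns_Q)^{d-1}/C$ edges of $\partial E$, with $C=C(d)$. Hence, for an integer $b'=b'(b,d)$,
\begin{equation}\label{eq:boxing}
\max\{\#(\Sigma\cap E),\ \#(\Sigma_0\cap E)\}\le b'\,\#\partial E\,.
\end{equation}

Give the directed grid edges capacity $b'$. Join a source to each element of $\Sigma$, and each element of $\Sigma_0$ to a sink, with capacity $1$. A cut with the pixel set $E$ on the source side has capacity
\[
\#(\Sigma\setminus E)+b'\,\#\partial E+\#(\Sigma_0\cap E)\,.
\]
By \eqref{eq:boxing}, applied to $E$ or to its complement, this is at least $\#\Sigma$ or at least $\#\Sigma_0$. The max-flow min-cut theorem gives an integral flow of value $\#\Sigma$, and its path decomposition proves the claim.
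\end{proof}

\begin{theorem}[Signal classes as fixed point sets]\label{thm:fixed}
There is $p_0=p_0(d,K)\ge1$ with the following property. For every channel profile as in Assumptions~\ref{ass:net} and every nonempty $\M\subseteq\E$, there is a $p_0$-stable ReLU U-Net such that:
\begin{enumerate}[label=(\alph*)]
\item every $x\in\M$ is within distance $Cm_*^{-1/2}$ of some $z\in\D_n$ with $\net(z)=z$;
\item $\dist(x,\M)\le\norm{x-\net(x)}+Cm_*^{-1/2}$ for all $x\in\D_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C_0\ge2$ be a large constant. If $m_*<2C_0$, the identity network suffices. Otherwise let $N$ be the largest power of two with $N\le m_*/C_0$.

\emph{Step 1: sparse differences.} For $x\in\M$, round the values of $Tx$ to the nearest point of $n^{-1}\Z\cap[-1,1-1/n]$, and call the result $u$. Then $\norm{u-x}\le CN^{-1/2}$. Let $\mathcal F$ consist of $\Omega$ and the children of all $Q_i$ with $v_i\ne0$. Dyadic cubes are nested or disjoint, so the indicators of the cubes in $\mathcal F$ span an algebra. It contains $Tx$, and hence $u$, which is a polynomial in $Tx$.

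Let $\Delta$ be the product of the $d$ backward differences on the pixel grid, with zero padding. It is injective, and its value at a pixel depends only on the surrounding patch of $3^d$ pixels. Let $\Sigma$ be the support of $\Delta u$. The lower corner of every pixel in $\Sigma$ is a vertex of a cube in $\mathcal F$.

Fix a cell $Q$. A vertex in $\overline Q$ of a cube of side at least $s_Q$ is a vertex of $Q$. Smaller cubes occur in $\mathcal F$ only if $Q$ has height $j\ge1$. If such a cube has a vertex in $\overline Q$, its parent lies in one of the at most $3^d$ cubes of height $j$ that touch $Q$. By Lemma~\ref{lem:sparse}, such cubes contribute at most $9^dk_j$ vertices. Therefore, with $C_1=C_1(d,K)\ge1$,
\[
\#(\Sigma\cap Q)\le C_1(ns_Q)^{d-1}\,,\qquad\#\Sigma\le C_1N^{d-1}\,.
\]

\emph{Step 2: routing.} Let $k$ be the smallest power of $2^d$ with $k\ge C_1N^{d-1}$. For large $C_0$ we have $k+3\le m_*^{d-1}\le n^{d-1}$. Let $\ell_0$ be the level with $n_{\ell_0}^d=k$, and let $\Sigma_0$ consist of the lower corner pixels of its cells. Then $\#\Sigma_0=k$ and
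\[
\#(\Sigma_0\cap Q)\le\max\{1,ks_Q^d\}\le(ns_Q)^{d-1}
\]
for all cells $Q$. Choose paths as in Lemma~\ref{lem:route}, and let the path starting at $\rr\in\Sigma$ carry the \emph{token} $(\rr,\Delta u(\rr))$.

The \emph{label} of a pixel records its coordinates, the multiset of tokens that leave it in each of the $2d$ directions, and the token that ends at it, if any. There are at most $Cn^{d+1}$ possible tokens, and a label contains boundedly many of them. So the possible labels can be numbered within $\{1,\dots,n^q\}$ for an integer $q=q(d,K)$, independently of $x$. Put $\zeta=1/(2n^{q+1})$ and
\[
z(\rr)=u(\rr)+\zeta\cdot(\text{number of the label of }\rr)\,.
\]
Then $z\in\D_n$ and $0<z-u\le1/(2n)$. Each $z(\rr)$ is a nonzero element of $\zeta\Z$ that determines both $u(\rr)$ and the label. As $x$ ranges over $\M$, we obtain a finite set $Z$ of images. Let $\mathcal P$ be the set of all their zero-padded patches of $3^d$ pixels, and let $\mathcal S=\{z|_{\Sigma_0}\mid z\in Z\}$.

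\emph{Step 3: rigidity.} Suppose that all patches of $z'\in\X_n$ lie in $\mathcal P$, and that $z'=z$ on $\Sigma_0$ for some $z\in Z$. We claim that $\abs{z'-z}\le1/n$.

Every value of $z'$ is the center of a patch in $\mathcal P$. It is therefore nonzero and determines a value $u'(\rr)$ and a label. The coordinates in the labels of adjacent pixels differ by the corresponding unit vector. As they lie in $\{1,\dots,n\}^d$, they are the true coordinates. Thus, around each pixel $\rr$, the image $z'$ agrees with some member of $Z$ at the same location.

It follows that no token leaves the grid, that tokens end only in $\Sigma_0$, and that a balance holds at each $\rr$. Namely, the tokens arriving from the neighbors, together with $(\rr,\Delta u'(\rr))$ if $\Delta u'(\rr)\ne0$, form the same multiset as the tokens leaving or ending at $\rr$. Summing over $\rr$ cancels the moving tokens. So $\{(\rr,\Delta u'(\rr))\mid\Delta u'(\rr)\ne0\}$ is the multiset of tokens ending in $\Sigma_0$, which is the same for $z'$ and $z$. Hence $\Delta u'=\Delta u$ and $u'=u$, which proves the claim.

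\emph{Step 4: the network.} With $\lambda=8n^{d/2}/\zeta$, define $\net$ by
\[
(x-\net(x))(\rr)=\lambda\dist(\text{patch of $x$ at $\rr$},\mathcal P)+\lambda\dist(x|_{\Sigma_0},\mathcal S)\,.
\]
The contracting path subsamples up to level $\ell_0$ and concatenates afterwards. This takes $k/n_\ell^d\le c_\ell$ channels on level $\ell\ge\ell_0$. By Lemma~\ref{lem:narrow}, the bottleneck computes the second distance with $k+3\le c_L$ channels. This number is copied to all pixels with one channel, and the last map needs $3^d+4\le c_0$ channels. All maps but the last are nonexpansive, so the network is $p_0$-stable for a suitable $p_0$.

Every $z\in Z$ is a fixed point, which gives (a). Statement (b) is trivial if $\norm{x-\net(x)}\ge2$. Otherwise the residual at every pixel is below $2n^{d/2}$, so both distances are below $\zeta/4$. Rounding $x$ to $\zeta\Z$ then gives an image $z'$ as in Step~3. Hence $x$ is within $2/n$ of $Z$, and (b) follows.
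\end{proof}

The classical argument with the modulus of continuity \cite{EHN} now gives rates in norm.

\begin{corollary}[Rates in norm]\label{cor:norm}
Let $\M$ and $\net$ be as in Theorem~\ref{thm:fixed}, and let $x^+\in\M$, $\alpha=1$ and $\beta=0$. Put $\eps=\delta+a_n+m_*^{-1/2}$. Every $\hat x\in\D_n$ with $\tik(\hat x)\le\min\tik+1/n$ satisfies
\[
\norm{\hat x-x^+}\le C\eps+\sup\bigl\{\norm{x-x'}\mid x,x'\in\M,\ \norm{\Ao x-\Ao x'}\le C\eps\bigr\}\,.
\]
\end{corollary}

\begin{proof}
Comparison with the fixed point near $x^+$ gives $\tik(\hat x)\le C\eps^2$. By Theorem~\ref{thm:fixed}(b), there is $x\in\M$ with $\norm{\hat x-x}\le C\eps$. The data term then gives $\norm{\Ao x-\Ao x^+}\le C\eps$.
\end{proof}

\section{Application to masked PAT}\label{sec:pat}

\subsection{Forward operator}

In PAT, the image is the initial pressure of an acoustic wave that is recorded on a surrounding sphere. Let $\Wo$ map the initial pressure to these measurements. In the masked problem of \cite{AH}, a region $I$ emits no signal, so that
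\[
\Ao x=\Wo(\one_{I^c}x)\,,\qquad I^c=\Omega\setminus I\,.
\]

\begin{assumption}[Masked problem]\label{ass:pat}\mbox{}
\begin{enumerate}[label=(P\arabic*)]
\item $\Wo\colon\X\to\Y$ is linear, bounded and bounded from below.
\item $I\subset\Omega$ is convex, and both $I$ and $I^c$ have interior points.
\end{enumerate}
\end{assumption}

Condition (P1) holds for $L^2$-data if $\overline\Omega$ lies inside the sphere, the sound speed is $1$, and the recording time exceeds the diameter; see \cite{SU} and \cite[Theorems 3.1 and 3.4]{HN}. Condition (P2) covers the stripe used in \cite{AH}. We choose $U\subset I^c$ and $V\subset I$, and take $\Ao_n=\Ao|_{\D_n}$. Constants, including those in $\asymp$, may now also depend on $\Wo$ and $I$.

Inpainting requires that the visible part determine the image. We call a nonempty class $\M\subseteq\E$ \emph{admissible} if
\begin{equation}\label{eq:adm}
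\norm{x-x'}\le\Lambda\norm{\one_{I^c}(x-x')}\qquad\text{for all }x,x'\in\M\,.
\end{equation}
In both methods below, the network may be adapted to $\M$ in the best possible way.

\subsection{Post-processing}

The minimax error of post-processing exact data is
\[
\err_{\rm post}\coloneqq\sup_{\M\text{ admissible}}\ \inf_{\net}\ \sup_{x\in\M}\norm{\net(P_n\Ao^+\Ao x)-x}\,.
\]
It is also the best worst-case accuracy for the artifact removal task on which the NETT network of \cite{AH} is trained, in the absence of noise.

\begin{theorem}[Minimax error of post-processing]\label{thm:post}
Under Assumptions~\ref{ass:net} and~\ref{ass:pat}, $\err_{\rm post}\asymp m^{-1/2}$ for $n\ge C$. This holds whether the infimum runs over all U-Nets or over ReLU U-Nets.
\end{theorem}

\begin{proof}
By (P1), $\Ao^+\Ao x=\one_{I^c}x$. The boundary of a convex set has area at most $2ds_Q^{d-1}$ in a cube $Q$. So $\one_{I^c}x\in\E_{K'}$ for all $x\in\E_K$, with $K'=K'(d,K)\ge K$. By \eqref{eq:adm} and Kirszbraun's theorem, the map $\one_{I^c}x\mapsto x$, $x\in\M$, has a $\Lambda$-Lipschitz extension to $\X$. Compose it with the projection onto $\E_{K'}$, and apply Theorem~\ref{thm:upper}(a) with $K'$ in place of $K$.

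For the lower bound, take the admissible class $\M=\{u+\tau u\mid u\text{ is a pattern}\}$. Given $\net$, choose $u$ as in Lemma~\ref{lem:borsuk}. The images $\pm(u+\tau u)$ lead to the inputs $\pm P_nu$, whose outputs agree on $V$. One of the two errors is therefore at least $\norm u$.
\end{proof}

\subsection{Discrete NETT}

Fix $p\ge p_0$. A \emph{NETT method} consists of a $p$-stable U-Net and parameters $\alpha,\beta\in[0,n^p]$. Its \emph{reconstructions} are all $\hat x\in\D_n$ with $\tik(\hat x)\le\min_{\D_n}\tik+n^{-p}$. We define
\[
\err_{\rm NETT}(\delta)\coloneqq\sup_{\M\text{ admissible}}\ \inf_{\net,\alpha,\beta}\ \sup_{x^+,\,y^\delta,\,\hat x}\norm{\hat x-x^+}\,,
\]
where the last supremum runs over $x^+\in\M$, data as in \eqref{eq:ip}, and reconstructions.

\begin{theorem}[Minimax error of NETT]\label{thm:nett}
Let Assumptions~\ref{ass:net} and~\ref{ass:pat} hold, and let $p\ge p_0$ and $\theta>0$. For $n\ge C$, $0\le\delta\le1$ and $m_*\ge n^\theta$,
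\[
\err_{\rm NETT}(\delta)\asymp\delta+m_*^{-1/2}\,,
\]
with constants that also depend on $p$ and $\theta$. The upper bound is attained by ReLU U-Nets and does not need $m_*\ge n^\theta$.
\end{theorem}

\begin{proof}
The upper bound follows from Corollary~\ref{cor:norm}, (P1) and \eqref{eq:adm}.

For the lower bound, first take $\M=\{\pm t\one_U\}$ with $t=\delta\min\{\eta,1/\norm\Wo\}$. Both images are compatible with $y^\delta=0$, so the error is at least $\delta/C$. Next, let $u$ equal $\eta$ on the bottom layer of $U$ of thickness $1/(2n)$, and $0$ elsewhere. This pattern has distance at least $n^{-1/2}/C$ from $\X_n$, so $\M=\{u\}$ settles the case $m_*=n$. It remains to prove $\err_{\rm NETT}(0)\ge m_*^{-1/2}/C$ when $k\coloneqq m_*^{d-1}=c_\ell n_\ell^d$ for some level $\ell$.

\emph{Step 1: counting methods.} Pad the feature vectors with zeros so that all networks have the same format. Combine the maps leading from $e_\ell$ to $f_\ell$ into a single map, which has at most $k$ inputs. Since the channel numbers are nondecreasing, every scalar component of every remaining map depends on at most $Cc_\ell\le Ck$ variables. The network is thus described by at most $n^C$ scalar functions, each of which is $n^p$-Lipschitz and has at most $Ck$ variables.

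By stability, all features of inputs from $\D_n$ are bounded by $n^C$, and the scalar functions are polynomially bounded on the corresponding cubes. If the scalar functions of two stable networks differ by at most $\eps$ on these cubes, induction over the maps shows that the outputs differ by at most $(2L+1)n^p\eps$ on $\D_n$. Also, $\TV\le Cn$ on $\D_n$. Hence there is $\eps=n^{-C}$ such that two methods whose scalar functions and parameters differ by at most $\eps$ have functionals that differ by at most $n^{-p}/2$, on all of $\D_n$ and for all data.

Each scalar function is determined up to $\eps$ by its rounded values on a grid of $n^{Ck}$ points, with $n^C$ possibilities per value. The methods therefore fall into at most $\exp(n^{C_2k})$ classes, for a constant $C_2$. Choose one representative per class. An exact minimizer for the representative is a reconstruction for every method in its class.

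\emph{Step 2: counting problems.} Let $q\ge16$ and $R=q^{d-1}$. Consider the $q^R$ patterns that equal $\eta$ on exactly one tile in each column. At most $2^Rq^{R/2}$ of them differ from a given one in fewer than $R/2$ columns. A greedy choice thus yields $P\ge q^{R/4}$ patterns $u_1,\dots,u_P$ that pairwise differ in at least $R/2$ columns. Hence
\[
\norm{u_i-u_{i'}}^2\ge\eta^2s^d/q=\norm{2\psi}^2\quad(i\ne i')\,,\qquad\text{where }\psi\coloneqq\frac{\eta}{2\sqrt q}\,\one_V\,.
\]
By \eqref{eq:pattern}, the class $\M_\sigma=\{u_i+\sigma_i\psi\mid1\le i\le P\}$ is admissible for every $\sigma\in\{\pm1\}^P$. Its exact data $\Ao u_i$ do not depend on $\sigma$. Take $q=\lceil C_3m_*\rceil$ with a large constant $C_3$. Since $\log q\ge\theta\log n$, we get $P\ge2n^{C_2k}$. So $2^P$ exceeds the number of classes of methods.

\emph{Step 3: an unsolvable problem.} For each representative, fix exact minimizers $\hat x_i$ for the data $\Ao u_i$, and record the vector of signs of $\langle\hat x_i,\psi\rangle$, counting $0$ as negative. Choose $\sigma$ different from all recorded vectors. Then every method has, for some $i$, a reconstruction $\hat x_i$ with $\sigma_i\langle\hat x_i,\psi\rangle\le0$. As $u_i$ is orthogonal to $\psi$,
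\[
\norm{\hat x_i-(u_i+\sigma_i\psi)}\ge\norm\psi\ge m_*^{-1/2}/C\,.\qedhere
\]
\end{proof}

\begin{remark}
The lower bound needs some limit on the precision. Without one, take $N=n$ in the proof of Theorem~\ref{thm:fixed}, and let each label consist of the pixel coordinates and the entire image $u$. The patches alone then force membership in $Z$, and every profile attains pixel accuracy.
\end{remark}

\subsection{Comparison of methods and architectures}

\begin{corollary}[NETT, post-processing and channel growth]
Let the assumptions of Theorem~\ref{thm:nett} hold.
\begin{enumerate}[label=(\alph*)]
\item For $d=2$,
\[
\err_{\rm post}^2/C\le\err_{\rm NETT}(0)\le C\,\err_{\rm post}\,.
\]
For $c_\ell=\max\{13,n/n_\ell^2\}$ one has $\err_{\rm post}\asymp n^{-1/4}$ and $\err_{\rm NETT}(0)\asymp n^{-1/2}$.
\item For $c_\ell=\lceil c_0g^\ell\rceil$ with fixed $c_0$ and $g>1$,
\[
\err_{\rm post}\asymp\err_{\rm NETT}(0)\asymp n^{-\frac12\min\{1,\ \log_2(g)/(d-1)\}}\,,
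\]
with constants that also depend on $c_0$ and $g$. Both errors have order $n^{-1/2}$ if and only if $g\ge2^{d-1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorems~\ref{thm:post} and~\ref{thm:nett}. For $d=2$, the inequalities $c_\ell n_\ell\le c_\ell n_\ell^2\le(c_\ell n_\ell)^2$ give $m\le m_*\le m^2$. For the profile in (a), $m_*=n$ and $m\asymp\min_\ell\max\{n_\ell,n/n_\ell\}\asymp\sqrt n$. In (b), the sequences in \eqref{eq:m} are geometric up to constants, so it suffices to consider $\ell\in\{0,L\}$. This gives $m^{d-1}\asymp m_*^{d-1}\asymp\min\{n^{d-1},g^L\}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For images in $\E$, the network error in the discretization theory of NETT can be read off the channel numbers of the U-Net. Approximation of Lipschitz regularizers and post-processing of exact data are limited by the number of features along a hyperplane. At polynomial precision, NETT reconstruction in masked PAT is limited by the total number of features on a level. The two limits agree for geometric channel growth, where the critical factor is $2^{d-1}$.

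These are worst-case statements about the best possible weights. We do not bound the pointwise depth of the adapted blocks, and for general Lipschitz targets an exponential description length is to be expected \cite{Lanthaler}. We also do not show that training finds such weights, or that local descent minimizes \eqref{eq:nett}. The regularizer of Theorem~\ref{thm:fixed} in particular has very narrow minima. It remains open whether NETT keeps its advantage over post-processing when the regularizer must be amenable to local minimization.

\begin{thebibliography}{99}\small

\bibitem{Abelson} H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM} 27 (1980), 384--392.

\bibitem{AH} S.~Antholzer and M.~Haltmeier. Discretization of learned NETT regularization for solving inverse problems. \emph{J. Imaging} 7 (2021), 239. arXiv:2011.03627.

\bibitem{AHS} S.~Antholzer, M.~Haltmeier and J.~Schwab. Deep learning for photoacoustic tomography from sparse data. \emph{Inverse Probl. Sci. Eng.} 27 (2019), 987--1005.

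\bibitem{Auras} A.~Auras, M.~Burger, S.~Kabri, M.~Moeller and M.~Schopf-Kuester. A neural operator view on U-Nets for inverse imaging problems. arXiv:2608.05839, 2026.

\bibitem{Batcher} K.~E.~Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference} (1968), 307--314.

\bibitem{Cicek} \"O.~\c{C}i\c{c}ek, A.~Abdulkadir, S.~S.~Lienkamp, T.~Brox and O.~Ronneberger. 3D U-Net: learning dense volumetric segmentation from sparse annotation. \emph{MICCAI} (2016), 424--432.

\bibitem{CDPX} A.~Cohen, R.~DeVore, P.~Petrushev and H.~Xu. Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.} 121 (1999), 587--628.

\bibitem{DHM} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63 (1989), 469--478.

\bibitem{EHN} H.~W.~Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

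\bibitem{Franco} N.~R.~Franco, S.~Fresca, A.~Manzoni and P.~Zunino. Approximation bounds for convolutional neural networks in operator learning. arXiv:2207.01546, 2022.

\bibitem{Guo} G.~Guo. Training-free bottleneck width planning for convolutional autoencoders. arXiv:2609.30755, 2026.

\bibitem{Gustin} W.~Gustin. Boxing inequalities. \emph{J. Math. Mech.} 9 (1960), 229--239.

\bibitem{HN} M.~Haltmeier and L.~V.~Nguyen. Analysis of iterative methods in photoacoustic tomography with variable sound speed. \emph{SIAM J. Imaging Sci.} 10 (2017), 751--781. Numbering as in arXiv:1611.07563.

\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem{He} K.~He, X.~Zhang, S.~Ren and J.~Sun. Deep residual learning for image recognition. \emph{CVPR} (2016), 770--778.

\bibitem{HR} C.~R.~Hobby and J.~R.~Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16 (1965), 665--670.

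\bibitem{KKP} A.~Korman, S.~Kutten and D.~Peleg. Proof labeling schemes. \emph{Distrib. Comput.} 22 (2010), 215--233.

\bibitem{Lanthaler} S.~Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794, 2024.

\bibitem{Levine} Y.~Levine, D.~Yakira, N.~Cohen and A.~Shashua. Deep learning and quantum entanglement: fundamental connections with implications to network design. \emph{ICLR} (2018).

\bibitem{LSAH} H.~Li, J.~Schwab, S.~Antholzer and M.~Haltmeier. NETT: solving inverse problems with deep neural networks. \emph{Inverse Problems} 36 (2020), 065005.

\bibitem{PRS} C.~P\"oschl, E.~Resmerita and O.~Scherzer. Discretization of variational regularization in Banach spaces. \emph{Inverse Problems} 26 (2010), 105017.

\bibitem{RFB} O.~Ronneberger, P.~Fischer and T.~Brox. U-Net: convolutional networks for biomedical image segmentation. \emph{MICCAI} (2015), 234--241.

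\bibitem{SU} P.~Stefanov and G.~Uhlmann. Thermoacoustic tomography with variable sound speed. \emph{Inverse Problems} 25 (2009), 075011.

\bibitem{Williams} C.~Williams, F.~Falck, G.~Deligiannidis, C.~Holmes, A.~Doucet and S.~Syed. A unified framework for U-Net design and analysis. \emph{NeurIPS} (2023). arXiv:2305.19638.

\bibitem{YHC} J.~C.~Ye, Y.~Han and E.~Cha. Deep convolutional framelets: a general deep learning framework for inverse problems. \emph{SIAM J. Imaging Sci.} 11 (2018), 991--1048.

\bibitem{Zhang} Y.-H.~Zhang. Entanglement entropy of target functions for image classification and convolutional neural network. arXiv:1710.05520, 2017.

\end{thebibliography}

\end{document}
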